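# Making Use of the Randomness Deficiency of the Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal prediction uses only the exchangeability of the data, even when the data are known to be iid. We determine the cost of this for a class of problems with a large test set. The test set is an unseen fixed fraction $q$ of $n$ examples, and there are finitely many labels. The quantity to be predicted is a sum, over objects, of a fixed polynomially bounded function of the object's label counts. Lengths of prediction intervals are compared as powers of $n$, down to $\sqrt n$, on iid data in which all objects are rare. We prove that, for every such quantity, the best exponent is $1/2+\delta$ for predictors valid under the iid assumption if and only if it is $1/2+\delta/q$ for predictors valid under exchangeability. The gain comes from an explicit lower bound on the randomness deficiency of the configuration, and both exponents are attained by ridge regression.

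## 1 INTRODUCTION

A sequence of examples can contradict the iid assumption in two ways:

- its order can be untypical among all orderings of the same examples;
- its *configuration* (the bag of examples, with the order forgotten) can be untypical under every iid distribution.

Vovk, Gammerman and Saunders [15] (1999) made this precise by splitting randomness deficiency into permutation deficiency and the deficiency of the configuration. Their practical predictors, now called conformal, use only the first summand. They observed that the second can be of order $n$ for $n$ examples. They asked whether it has natural, easily computable lower bounds, and whether it can be put to use.

For one test example, later work gives a largely negative answer to the second question. Nouretdinov et al [7] (2003) showed that conformal prediction is universal in classification. Vovk [13, 14] (2025) bounded the average loss in e-values by a factor of $e$ and constructed predictors with bounded gains.

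We give a positive answer when the test set is a fixed fraction of the data. Our main contribution is an exact relation between the best rates under the two assumptions (Theorem 1). It holds for every additive, polynomially bounded statistic of the label counts, with efficiency measured on distributions whose objects are all rare. Unless the statistic can be predicted with accuracy $n^{1/2+o(1)}$, every method valid under exchangeability loses a power of $n$. It loses this power on iid data, and even if it is allowed to be non-computable.

For example, suppose we have seen 99% of a two-class data set of this kind. We want to predict the smallest number of errors that a classifier can make on the whole set. Under the iid assumption, intervals of length $n^{0.505+o(1)}$ suffice. Under exchangeability, length $n/\ln^5 n$ is needed.

The closest earlier work concerns unseen species, a subject developed by Good and Toulmin [4] (1956), Efron and Thisted [3] (1976) and Orlitsky et al [8] (2016). Polyanskiy and Wu [10] (2019) characterized minimax risks for linear functionals by moduli of continuity. They found the rates for counting species both under Poisson sampling and under sampling from an urn; the two exponents in the first row of our table below are theirs. Jana et al [6] (2020) proved logarithmic rates for estimating the profile of an urn. What is new here is one law for all targets, proved as a comparison of the two notions of validity on the same iid data, and one test of the configuration that attains it.

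We borrow several ideas. Hutter [5] (2022) tests the iid assumption through the smoothness of the frequencies of frequencies, and Theorem 3 gives this idea the quantitative form needed for optimal prediction. Its Laguerre sums have a counterpart in Vogel's [12] (2000) criterion for non-classical light. The perturbations of a geometric distribution in Section 6 follow Polyanskiy et al [9] (2017) and [6, 10].

## 2 PREDICTING A LARGE TEST SET

Let $\mathbb N=\{0,1,\dots\}$. Examples are pairs $(x,y)$ of an *object* $x\in\mathbb N$ and a *label* $y\in\{1,\dots,r\}$, where $r\ge1$ is fixed. We write $P(x)$ for the probability of object $x$ under a distribution $P$ on examples.

Fix a rational $p\in(0,1)$ and put $q=1-p$. The sample size $n$ ranges over the integers $n\ge5$ for which $l=pn$ is an integer. The first $l$ examples form the training set and the other $qn$ form the test set. The predictor sees neither the objects nor the labels of the test set.

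Let $A_x,B_x\in\mathbb N^r$ count the occurrences of object $x$ with each label in the training and test sets, respectively, and put $N_x=A_x+B_x$. For a vector $j$ with nonnegative entries, $|j|$ is the sum of its entries. A *target* is a statistic

$$T=\sum_x f(A_x,B_x),$$

where $f$ does not depend on $n$, $f(0,0)=0$, and

$$F(M)=\max_{|a|+|b|\le M}|f(a,b)|$$

grows at most polynomially.

A *predictor* maps each training set to an interval. Fix $\alpha\in(0,1/2)$. A predictor is *iid-valid* if, for every $n$, its interval misses $T$ with probability at most $\alpha$ under every iid distribution. It is *exchangeability-valid* if this holds under every exchangeable distribution. The second class contains all predictors obtained by conformal prediction of the test set.

Call a sequence of distributions $P_n$ *diffuse* if $\max_xP_n(x)\le n^{-1+o(1)}$. The *exponent* of a predictor is the infimum of those $\gamma\ge1/2$ with the following property: for every diffuse sequence, the interval has length at most $n^\gamma$ with $P_n^n$-probability tending to 1. Let $\gamma_{\rm iid}$ and $\gamma_{\rm exch}$ be the infima of the exponents of the iid-valid and the exchangeability-valid predictors. Diffuseness enters only the measurement of length; validity is always required over the whole model.

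**Theorem 1** *For every target,*

$$\gamma_{\rm exch}-\frac12=\frac1q\left(\gamma_{\rm iid}-\frac12\right).$$

*Both exponents are attained by predictors that err with probability at most $n^{-2}$ and use polynomially many operations on real numbers and evaluations of $f$.*

The following examples are worked out in Subsection 6.3. Exponents below $1/2$ are to be replaced by $1/2$. In the last two rows $r=2$, and the minimum is over all functions from objects to labels.

| Target | $\gamma_{\rm iid}$ | $\gamma_{\rm exch}$ |
|---|---|---|
| Number of new objects in the test set ($r=1$) | $1-p$ | $1-p/(2q)$ |
| Minimum number of errors on the test set | $1-p/(2q)$ | $1-p^2/(2q^2)$ |
| Minimum number of errors on all $n$ examples | $1-p/2$ | $1$ |

## 3 THE SPECTRUM AND ITS TRANSFORM

An *array* is a real function on $\mathbb N^r$. We use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\delta_j$ is the indicator of $j$. The *spectra* of the whole sample and of the training set are

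$$S=\sum_x(\delta_{N_x}-\delta_0),\qquad S^{\rm tr}=\sum_x(\delta_{A_x}-\delta_0).$$

Thus $S$ depends only on the configuration, and $\|S\|\le2n$.

Let $\mathrm{Bin}(j,s)$ be a vector of independent binomial variables with parameters $(j_y,s)$. The *thinning* $\Theta_s$ is the linear operator on summable arrays that takes $\delta_j$ to the distribution of $\mathrm{Bin}(j,s)$. With a target we associate the array

$$\varphi(j)=\mathbf E f(A,j-A),\qquad A\sim\mathrm{Bin}(j,p).$$

It satisfies $\varphi(0)=0$ and $|\varphi(j)|\le F(|j|)$.

We need the following standard facts about the Laguerre polynomials $L_a(t)=\sum_i\binom ai(-t)^i/i!$ (Szegő [11], 1975). The functions $e^{-t/2}L_a(t)$ are orthonormal on $[0,\infty)$ and are bounded there by 1 in absolute value. Moreover,

$$L_a'=-\sum_{i<a}L_i,\qquad \sum_aL_a(t)z^a=\frac1{1-z}\exp\left(-\frac{tz}{1-z}\right)\quad(|z|<1).\tag{1}$$

For $\xi\in[0,\infty)^r$ put

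$$L_j(\xi)=\prod_yL_{j_y}(\xi_y),\qquad\Lambda_j(\xi)=e^{-|\xi|/2}L_j(\xi).$$

The *transform* of a summable array $\Delta$ is $\hat\Delta(\xi)=\sum_j\Delta(j)\Lambda_j(\xi)$. It preserves inner products.

Let $G_u$ be the distribution on $\mathbb N^r$ with independent geometric coordinates of mean $u$:

$$G_u(j)=(1+u)^{-r}\left(\frac u{1+u}\right)^{|j|},\qquad G_0=\delta_0.$$

We write $G_u\Lambda(\xi)$ for the array $j\mapsto G_u(j)\Lambda_j(\xi)$. A *Poisson mixture* is a mixture of distributions on $\mathbb N^r$ with independent Poisson coordinates.

**Lemma 1**

1. *For finitely supported $\Delta$,*
$$\|\Theta_p\Delta\|^2=p^{-r}\int e^{-q|\xi|/p}\hat\Delta(\xi)^2\,d\xi.\tag{2}$$
2. *For $u>0$, $s\in[0,1]$ and $\xi_s=\xi(1+u)/(1+su)$,*
$$\Theta_s\bigl(G_u\Lambda(\xi)\bigr)=e^{(|\xi|-|\xi_s|)/2}\,G_{su}\Lambda(\xi_s).\tag{3}$$
*In particular, $\Theta_sG_u=G_{su}$.*
3. *$G_u$ is the Poisson mixture whose intensities are independent exponential variables of mean $u$. The array $G_u\Lambda(\xi)$ is obtained by multiplying this mixing density by a function of absolute value at most $e^{|\xi|/2}$.*

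*Proof.* Since $\mathbf E\binom{\mathrm{Bin}(a,p)}i=\binom aip^i$, we have $\mathbf EL_{\mathrm{Bin}(j,p)}(\xi/p)=L_j(\xi)$. Hence the transform of $\Theta_p\Delta$ at $\xi/p$ equals $e^{-q|\xi|/(2p)}\hat\Delta(\xi)$. Squaring and integrating gives (2).

The other two statements factorize over coordinates, so let $r=1$. By (1), for $0\le w\le1$,

$$\sum_aG_u(a)e^{-\xi/2}\Lambda_a(\xi)(1-w)^a=\frac1{1+uw}\exp\left(-\frac{\xi(1+u)}{1+uw}\right).\tag{4}$$

Thinning replaces $w$ by $sw$. On the right-hand side this has the same effect as replacing $(u,\xi)$ by $(su,\xi_s)$, which proves (3).

Termwise integration of the series for the Bessel function $J_0$ shows that the right-hand side of (4) equals

$$\int_0^\infty e^{-\lambda w}\,J_0\!\left(2\sqrt{\lambda\xi(1+u)/u}\right)\frac{e^{-\lambda/u}}u\,d\lambda.$$

Here $e^{-\lambda w}$ is the Poisson generating function, $J_0(0)=1$, and $|J_0|\le1$. Item 3 follows. ∎

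Put

$$W(u,\xi)=\langle\varphi,G_u\Lambda(\xi)\rangle.$$

The *smoothness* $\kappa\in[0,\infty]$ of $\varphi$ is the supremum of those $\sigma\ge0$ for which there is a constant $C\ge2$ with

$$|W(u,\xi)|\le u^Ce^{-\sigma|\xi|/2}\quad\text{for all }u\ge C\text{ and all }\xi.\tag{5}$$

The value $\sigma=0$ always qualifies, because $|\Lambda_j|\le1$ and $\varphi$ grows at most polynomially.

**Theorem 2** *For every target,*

$$\gamma_{\rm iid}=\max\left(\frac12,\,1-\frac{p(1+\kappa)}2\right),\qquad\gamma_{\rm exch}=\max\left(\frac12,\,1-\frac{p\kappa}{2q}\right).$$

The excesses over $1/2$ are $(q-p\kappa)_+/2$ and $(q-p\kappa)_+/(2q)$, which gives the identity in Theorem 1. We construct the predictors in Section 5 and prove the lower bounds in Section 6.

**Remark 1** The informal picture is as follows. The training set determines $\hat S(\xi)$ with an error of about $\sqrt n\,e^{q|\xi|/(2p)}$. For an arbitrary bag, $\hat S(\xi)$ can be of order $n$. For an iid bag it is at most about $ne^{-|\xi|/2}+\sqrt n$. Balancing the error against these two bounds gives the two exponents. The relation between them has the form of the reiteration theorem of interpolation theory (Bergh and Löfström [1], 1976).

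## 4 CONFIGURATION DEFICIENCY

Define the *roughness* of an array above frequency $R\ge0$ by

$$V_R(\Delta)=\left(\int_{|\xi|>R}\hat\Delta(\xi)^2\,d\xi\right)^{1/2}.$$

It is a seminorm, and $V_R(\Delta)\le\|\Delta\|$. Its square is the quadratic form with kernel $\int_{|\xi|>R}\Lambda_i\Lambda_j$. This kernel is computed by expanding the polynomials and using, for $a\in\mathbb N^r$,

$$\int_{|\xi|>R}e^{-|\xi|}\prod_y\frac{\xi_y^{a_y}}{a_y!}\,d\xi=e^{-R}\sum_{i<|a|+r}\frac{R^i}{i!}.$$

Put

$$\beta(n,R)=n\left(\int_{|\xi|>R}|\xi|^2e^{-(1-n^{-1/2})|\xi|}\,d\xi\right)^{1/2}+4\sqrt n.$$

**Theorem 3** *For every distribution $P$, every $R\ge0$ and every $t\ge0$,*

$$P^n\{V_R(S)\ge\beta(n,R)+t\}\le e^{-t^2/(4n)}.$$

*Proof.* We use standard concentration inequalities; see Boucheron et al [2] (2013). Replacing one example changes $S$ by at most $2\sqrt2$ in norm. The Efron–Stein inequality, applied to each coordinate, gives $\mathbf E\|S-\mathbf ES\|^2\le4n$. The bounded differences inequality then gives

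$$P^n\{\|S-\mathbf ES\|\ge2\sqrt n+t\}\le e^{-t^2/(4n)}.\tag{6}$$

It remains to bound $V_R(\mathbf ES)$. There are at most $\sqrt n$ objects with $P(x)>n^{-1/2}$, and their contribution to $\mathbf ES$ has norm at most $\sqrt{2n}$.

Let $x$ be any other object. Take independent $\omega_1,\dots,\omega_r$, uniform on the complex unit circle, and put

$$\zeta=\Bigl|\sum_y\omega_y\sqrt{P(x,y)\xi_y}\Bigr|^2.$$

By the Cauchy–Schwarz inequality, $\zeta\le P(x)|\xi|$. Expanding the powers gives

$$\mathbf E\zeta^a=(a!)^2\sum_{|i|=a}\prod_y\frac{(P(x,y)\xi_y)^{i_y}}{(i_y!)^2}.$$

The factorial moments of the multinomial distribution therefore yield

$$\mathbf EL_{N_x}(\xi)=\sum_{|i|\le n}\frac{n!}{(n-|i|)!}\prod_y\frac{(-P(x,y)\xi_y)^{i_y}}{(i_y!)^2}=\mathbf EL_n(\zeta).$$

By (1), $|L_n(\zeta)-1|\le n\zeta e^{\zeta/2}$. Summing over these objects, we find that the transform of their contribution to $\mathbf ES$ has absolute value at most

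$$n|\xi|\,e^{-(1-n^{-1/2})|\xi|/2}.$$

Thus $V_R(\mathbf ES)\le\beta(n,R)-2\sqrt n$, and (6) completes the proof. ∎

When $R$ is a computable function of $n$, Theorem 3 supplies, after rounding, a bag-invariant Martin-Löf test. In the notation of [15], where $\log$ is binary and $\ge^+$ is inequality to within an additive constant,

$$d^{\rm ML}_{\rm iid}(\mathrm{conf}(z))\ \ge^+\ \frac{\log e}{4n}\bigl(V_R(S)-\beta(n,R)\bigr)_+^2.\tag{7}$$

**Remark 2** Let $r=1$ and let every object in the sample occur exactly twice. Then $\hat S(\xi)=n\xi e^{-\xi/2}(\xi/4-1)$, so $V_{12}(S)\ge(2-o(1))\beta(n,12)$, and the right-hand side of (7) is of order $n$. Every bag has an ordering of bounded permutation deficiency. Hence this bound is not a lower bound for permutation deficiency.

## 5 PRACTICABLE PREDICTORS

We first collect what permutation tests say about the test set. Put

$$\tau=3\sqrt{n\ln n},\qquad M=\frac{2\max_x|A_x|+32\ln n}p.$$

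Both numbers are known to the predictor.

**Lemma 2** *Under any exchangeable distribution, with probability at least $1-4(n+1)/n^4$,*

$$\max_x|N_x|\le M,\qquad\|S^{\rm tr}-\Theta_pS\|\le\tau,\qquad|T-\langle\varphi,S\rangle|\le F(M)\tau.\tag{8}$$

*Proof.* Fix the configuration, which contains at most $n$ objects, and let $M_0=\max_x|N_x|$. Suppose first that each example is put into the training set independently with probability $p$.

The first inequality can fail only if $pM_0>32\ln n$ and a fixed object with $|N_x|=M_0$ has $|A_x|<pM_0/2$. By the Chernoff bound this has probability at most $e^{-pM_0/8}\le n^{-4}$.

Next, $S^{\rm tr}$ has mean $\Theta_pS$, and independence of the objects gives $\mathbf E\|S^{\rm tr}-\Theta_pS\|^2\le n$. Changing one $A_x$ changes this norm by at most $\sqrt2$. The norm therefore exceeds $\sqrt n+2\sqrt{n\ln n}$, which is at most $\tau$, with probability at most $n^{-4}$.

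Finally, $T$ has mean $\langle\varphi,S\rangle$. By Hoeffding's inequality it deviates from its mean by more than $F(M_0)\tau$ with probability at most $2n^{-4}$.

Under exchangeability the training set is a uniformly chosen subset of size $l$. This is the experiment above conditioned on choosing exactly $l$ examples. That event has probability at least $1/(n+1)$, since $l=pn$ is the mode of the binomial distribution. ∎

Put

$$v=\beta(n,p\ln n)+4\sqrt{n\ln n}=n^{1-p/2+o(1)}.$$

By Theorem 3, under any iid distribution

$$V_{p\ln n}(S)\le v\tag{9}$$

with probability at least $1-n^{-4}$.

Among the real arrays $U$ supported on $|j|\le M$, define two ellipsoids:

$$\mathcal E_{\rm exch}:\quad\frac{\|U\|^2}{4n^2}+\frac{\|\Theta_pU-S^{\rm tr}\|^2}{\tau^2}\le2,$$

$$\mathcal E_{\rm iid}:\quad\frac{\|U\|^2}{4n^2}+\frac{\|\Theta_pU-S^{\rm tr}\|^2}{\tau^2}+\frac{V_{p\ln n}(U)^2}{v^2}\le3.$$

Each of our two predictors acts as follows:

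1. Compute the range of $\langle\varphi,U\rangle$ over its ellipsoid.
2. Output this range, extended by $F(M)\tau$ at both ends. If the ellipsoid is empty, output the empty interval.

By (8) and (9), each predictor errs under its own model with probability at most $(4n+5)/n^4\le n^{-2}$. For the finitely many $n$ with $n^{-2}>\alpha$ we output the whole line instead.

The centre of each ellipsoid solves a ridge regression problem in at most $(M+1)^r=O(n^r)$ variables. The range of a linear function over the ellipsoid is found by inverting the same matrix. This proves the computational claim of Theorem 1. The ellipsoids do not depend on the target, and the only substantial difference between them is the roughness penalty.

*Proof of the upper bounds in Theorem 2.* Let $n\max_xP_n(x)\le D$, where $1\le D=n^{o(1)}$. The expected number of objects occurring at least $a$ times is at most

$$\sum_x\frac{(nP_n(x))^a}{a!}\le n\left(\frac{eD}a\right)^a.$$

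This tends to 0 for $a=\lceil e^2D+2\ln n\rceil$. We may therefore assume $M\le n^{o(1)}$, so that $F(M)\tau\le n^{1/2+o(1)}$. It remains to bound $\langle\varphi,\Delta\rangle$, where $\Delta$ is the difference of two points of the ellipsoid. In both cases

$$\|\Delta\|=O(n),\qquad\sum_j|\Delta(j)|\le n^{1+o(1)},\qquad\|\Theta_p\Delta\|\le n^{1/2+o(1)}.$$

Fix $\sigma\in[0,q/p]$ such that $\sigma=0$ or $\sigma<\kappa$, and let $\varphi_\rho(j)=\rho^{|j|}\varphi(j)$. There is a constant $C$ such that, for all $\rho<1$ sufficiently close to 1,

$$\int\hat\varphi_\rho(\xi)^2e^{\sigma|\xi|}\,d\xi\le(1-\rho)^{-2C}.\tag{10}$$

For $\sigma=0$ this holds because the transform is an isometry and $\varphi$ grows at most polynomially. For $\sigma<\kappa$, note that $\hat\varphi_\rho=(1+u)^rW(u,\cdot)$ with $1+u=1/(1-\rho)$, and integrate (5) with an exponent strictly between $\sigma$ and $\kappa$.

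Split the integral $\langle\varphi_\rho,\Delta\rangle=\int\hat\varphi_\rho\hat\Delta$ at $|\xi|=R$. The Cauchy–Schwarz inequality, (2) and (10) give

$$\begin{aligned}|\langle\varphi_\rho,\Delta\rangle|&\le\left(\int_{|\xi|\le R}\hat\varphi_\rho^2\,e^{q|\xi|/p}\,d\xi\right)^{1/2}\|\Theta_p\Delta\|+V_R(\varphi_\rho)V_R(\Delta)\\&\le(1-\rho)^{-C}e^{-\sigma R/2}\left(e^{qR/(2p)}\|\Theta_p\Delta\|+V_R(\Delta)\right).\end{aligned}$$

For $\mathcal E_{\rm exch}$ take $R=(p/q)\ln n$ and use $V_R(\Delta)\le\|\Delta\|$. For $\mathcal E_{\rm iid}$ take $R=p\ln n$ and use $V_R(\Delta)=O(v)$. We obtain

$$|\langle\varphi_\rho,\Delta\rangle|\le(1-\rho)^{-C}n^{\gamma+o(1)},\tag{11}$$

where $\gamma=1-p\sigma/(2q)$ in the first case and $\gamma=1-p(1+\sigma)/2$ in the second.

To remove the factor $\rho^{|j|}$, fix $\epsilon>0$ and put $K=\lceil1/\epsilon\rceil$ and $\rho=1-n^{-\epsilon}$. The binomial theorem gives

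$$\varphi(j)=\varphi(j)(1-\rho^{|j|})^K-\sum_{i=1}^K(-1)^i\binom Ki\varphi_{\rho^i}(j).$$

On $|j|\le M$ the first term has absolute value at most $F(M)(Mn^{-\epsilon})^K\le n^{-1+o(1)}$. Its inner product with $\Delta$ is thus at most $n^{o(1)}$. Inequality (11) applies to the other terms, since $n^{-\epsilon}\le1-\rho^i\le Kn^{-\epsilon}$. Hence

$$|\langle\varphi,\Delta\rangle|\le n^{\gamma+C\epsilon+o(1)}.$$

The predictors depend on neither $\epsilon$ nor $\sigma$. Let $\epsilon\to0$, and then let $\sigma\to\min(\kappa,q/p)$. ∎

**Remark 3** By (2), $\|\Delta\|^2\le n^q\|\Theta_p\Delta\|^2+V_{p\ln n}(\Delta)^2$. Thus $\mathcal E_{\rm iid}$ has diameter at most $n^{1-p/2+o(1)}$ for every training set. The whole spectrum can be predicted with this Euclidean accuracy under all iid distributions, diffuse or not.

## 6 MATCHING IMPOSSIBILITY RESULTS

### 6.1 TWO INDISTINGUISHABLE SOURCES

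For distributions $H$ and $G$ write $\chi^2(H,G)=\sum_j(H(j)-G(j))^2/G(j)$.

**Lemma 3** *Fix $s\in(p,1)$ and $\epsilon>0$. Suppose that for infinitely many $n$ we are given a number $u$ and a probability distribution $H\le2G_u$ such that*

$$u\to\infty,\qquad u=n^{o(1)},\qquad n\chi^2(\Theta_sH,G_{su})\to0,$$

*and*

$$g:=nu^{-2}|\langle\varphi,H-G_u\rangle|\ge n^{1/2+\epsilon}.$$

*Then for every exchangeability-valid predictor there is a diffuse sequence under which, along these $n$, its interval has length at least $g/3$ with probability at least $1-2\alpha-o(1)$. If each $H$ is a Poisson mixture, the same is true of every iid-valid predictor.*

*Proof.* Put $H_0=G_u$, $H_1=H$ and $m=\lfloor n/u^2\rfloor$. Source $i\in\{0,1\}$ generates a bag as follows, independently over objects:

- each of $m$ objects receives a count vector drawn from $H_i$;
- each of $n$ further objects receives a Poisson number of examples with label 1, of mean $(n+\sqrt n\ln n-mru)/n=1+o(1)$.

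Let $\nu$ be the size of the bag, and list the bag in uniformly random order. Below, "almost certainly" means with probability tending to 1.

*Size.* Under source 0, $\mathbf E\nu=n+\sqrt n\ln n$. Under source 1 the mean differs from this by

$$\frac ms\Bigl|\sum_j|j|\,(\Theta_sH-G_{su})(j)\Bigr|\le O(mu)\sqrt{\chi^2(\Theta_sH,G_{su})}=o(\sqrt n).$$

Since $H_i\le2G_u$, the variance of $\nu$ is $O(mu^2+n)=O(n)$. So almost certainly $n\le\nu\le n+2\sqrt n\ln n$. By the geometric and Poisson tail bounds, almost certainly every object occurs $O(u\ln n)$ times.

Condition on $\nu\ge n$, which changes probabilities by $o(1)$, and take the first $n$ terms as the data. Both sources then give exchangeable distributions.

If $H_i$ is a Poisson mixture, source $i$ gives a mixture of iid distributions. Indeed, given the intensities and $\nu$, the terms are independent draws from the normalized intensities. For source 0 the total intensity is at least $n/2$ for large $n$, and almost certainly each intensity is $O(u\ln n)$. So all but $o(1)$ of its mixing weight lies on distributions with

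$$\max_xP(x)=O(u\ln n/n).\tag{12}$$

*The target.* Return to the unconditioned list and draw $l^*\sim\mathrm{Bin}(\nu,p)$. Let $T^*$ be the target computed with the first $l^*$ terms as the training set and the other $\nu-l^*$ as the test set. This split has the same distribution as independent allocation with probability $p$. Hence $T^*$ is a sum of independent terms, with variance at most $n^{1+o(1)}$. Its means $t_0,t_1$ under the two sources satisfy

$$|t_1-t_0|=m|\langle\varphi,H-G_u\rangle|=(1-o(1))g.$$

Almost certainly, $T$ and $T^*$ treat only $O(\sqrt n\ln n)$ examples differently, and each affected object changes the sum by at most $n^{o(1)}$. Thus, under source $i$, almost certainly $|T-t_i|\le g/4$.

*The training set.* Draw $l'\sim\mathrm{Bin}(\nu,s)$. Almost certainly $l'\ge l$. The first $l'$ terms are the $s$-thinned bag in random order. The $\chi^2$ divergence between their distributions under the two sources is

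$$\bigl(1+\chi^2(\Theta_sH,G_{su})\bigr)^m-1\to0.$$

The two distributions of the training set are therefore at total variation distance $o(1)$.

*Conclusion.* Under source $i$, a predictor valid for both sources outputs an interval meeting $[t_i-g/4,t_i+g/4]$ with probability at least $1-\alpha-o(1)$. Under source 0 the interval therefore meets both of these neighbourhoods with probability at least $1-2\alpha-o(1)$. Its length is then at least $g/3$. Since source 0 is a mixture, some $P$ satisfying (12) has the same property, up to a further $o(1)$ in probability. For the remaining $n$ take any distribution with $\max_xP(x)\le1/n$. ∎

### 6.2 ARBITRARY TARGETS

*Proof of the lower bounds in Theorem 2.* There is nothing to prove unless $\kappa<q/p$. Fix $\sigma>\kappa$ and $p<s<s'<1$.

Since (5) fails, for each $C$ there are $u\ge C$ and $\xi$ with

$$|W(u,\xi)|>u^Ce^{-\sigma|\xi|/2}.$$

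We also have $|W(u,\xi)|\le u^{C_0}$ for a fixed $C_0$ and all large $u$, so $(C-C_0)\ln u<\sigma|\xi|/2$. Letting $C\to\infty$ gives a sequence of pairs $(u,\xi)$ along which

$$u\to\infty,\qquad|\xi|\to\infty,\qquad\ln u=o(|\xi|),\qquad|W(u,\xi)|\ge e^{-\sigma|\xi|/2}.$$

Let $c=\sum_jG_u(j)\Lambda_j(\xi)$. Taking $w=0$ in (4) shows that $c=e^{-(u+1/2)|\xi|}$. For $0<\eta\le1/2$ put

$$H(j)=G_u(j)\bigl(1+\eta(\Lambda_j(\xi)-c)\bigr).$$

This is a probability distribution, and $H\le2G_u$. By item 3 of Lemma 1 it is a Poisson mixture if $\eta\le e^{-|\xi|/2}/2$.

By (3), the density of $\Theta_sH$ with respect to $G_{su}$ is a constant plus $\eta e^{(|\xi|-|\xi_s|)/2}\Lambda_j(\xi_s)$. The $\chi^2$ divergence is the variance of this density, so

$$\chi^2(\Theta_sH,G_{su})\le\eta^2e^{|\xi|-|\xi_s|}=\eta^2e^{-(1/s-1-o(1))|\xi|}.$$

Also, $|c\langle\varphi,G_u\rangle|\le u^{C_0}e^{-u|\xi|}$ is negligible compared with $e^{-\sigma|\xi|/2}$. Eventually, therefore,

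$$|\langle\varphi,H-G_u\rangle|=\eta\,|W(u,\xi)-c\langle\varphi,G_u\rangle|\ge\frac\eta2e^{-\sigma|\xi|/2}.$$

We now choose $\eta$ and $n$, rounding $n$ down to an admissible sample size.

- For exchangeability take $\eta=1/2$ and $n=e^{(1/s'-1)|\xi|}$. Then $g\ge n^{1-\sigma s'/(2(1-s'))-o(1)}$.
- For the iid model take $\eta=e^{-|\xi|/2}/2$ and $n=e^{|\xi|/s'}$. Then $H$ is a Poisson mixture and $g\ge n^{1-(1+\sigma)s'/2-o(1)}$.

In both cases $u=n^{o(1)}$, and $n\chi^2\to0$ because $s<s'$. For $\sigma$ close to $\kappa$ and $s'$ close to $p$, both exponents exceed $1/2$, so Lemma 3 applies. Letting $\sigma\downarrow\kappa$ and $s,s'\downarrow p$ completes the proofs of Theorems 2 and 1. ∎

The theorems also describe the ideal predictors in the sense of [15]. For either model, consider all completions of the training set whose Martin-Löf randomness level exceeds $\alpha$. The *ideal predictor* outputs the smallest interval containing their values of $T$.

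**Corollary 1** *If $f$ is computable, the ideal predictors for the iid and exchangeability models have exponents $\gamma_{\rm iid}$ and $\gamma_{\rm exch}$, respectively.*

*Proof.* They are valid, so the lower bounds apply. Consider the function equal to $n^{-2}$ on sequences violating (8), or, for the iid model, (8) or (9), and equal to 1 elsewhere. It is an upper semicomputable p-value function. By universality, the violating sequences have randomness level $O(n^{-2})$. For large $n$ the ideal interval is therefore contained in the interval of Section 5. ∎

### 6.3 THE THREE EXAMPLES

*New objects.* Here $r=1$, and $f(a,b)$ is the indicator of $a=0<b$. Thus $\varphi(j)=q^j-\delta_0(j)$. By (4) with $w=p$,

$$W(u,\xi)=\frac1{1+pu}\exp\left(\frac\xi2-\frac{\xi(1+u)}{1+pu}\right)-\frac{e^{-\xi/2}}{1+u}.$$

The first term is at most $e^{-\xi/2}$, and for each $u>0$ it decays faster than the second. So $\kappa=1$.

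*Errors on the whole sample.* The best classifier gives each object its majority label, so $\varphi(j)=\min(j_1,j_2)$. In this case we can say more than Theorem 2 does.

**Corollary 2** *Let $r=2$, and let $T$ be the minimum number of errors on all $n$ examples. For every exchangeability-valid predictor there is a diffuse sequence under which its interval has length at least $n/\ln^5n$ with probability at least $1-2\alpha-o(1)$.*

*Proof.* Fix $s\in(p,1)$ and let $u=\lceil K\ln n\rceil$ for a large constant $K$. Let $\Delta$ be the array with generating function $((z_1-z_2)/2)^{2u}$. It sums to 0, is supported on $|j|=2u$, and satisfies $\sum_j|\Delta(j)|=1$. Thinning multiplies $z_1-z_2$ by $s$, so $\Theta_s\Delta=s^{2u}\Delta$.

On $|j|=2u$ we have $G_u(j)\ge1/(8u^2)$ for large $u$, and $G_{su}(j)$ is of order $u^{-2}$. Hence $H=G_u+\Delta/(8u^2)$ is a probability distribution with $H\le2G_u$, and

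$$\chi^2(\Theta_sH,G_{su})=O(s^{4u})=o(1/n).$$

The second difference of $i\mapsto\min(i,2u-i)$ is $-2$ at the midpoint and 0 elsewhere. Therefore

$$|\langle\varphi,\Delta\rangle|=2\cdot4^{-u}\binom{2u-2}{u-1},$$

which is of order $u^{-1/2}$. Lemma 3 applies with $g$ of order $nu^{-9/2}$. ∎

Comparing Corollary 2 with Theorem 2, we see that $\min(j_1,j_2)$ has smoothness 0. Hence $\gamma_{\rm iid}=1-p/2$.

*Errors on the test set.* Now $\varphi(j)=\mathbf Eh(\mathrm{Bin}(j,q))$, where $h(j)=\min(j_1,j_2)$. Write $W_h$ for the function $W$ associated with $h$. By (3),

$$W(u,\xi)=e^{(|\xi|-|\xi_q|)/2}\,W_h(qu,\xi_q).$$

The ratio $|\xi_q|/|\xi|$ does not depend on $\xi$ and tends to $1/q$ as $u\to\infty$. It follows from (5) that the smoothness $\kappa$ of $\varphi$ and the smoothness $\kappa_h$ of $h$ satisfy $1+\kappa=(1+\kappa_h)/q$. Since $\kappa_h=0$, we get $\kappa=p/q$. This completes the table in Section 2.

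## 7 CONCLUSION

The randomness deficiency of the configuration can be used in prediction. For additive statistics of label counts, a test fraction $q$ and rare objects, it multiplies the excess of the optimal exponent over $1/2$ by exactly $q$. One quadratic statistic of the spectrum delivers this gain for all such targets, and the universal test does not improve the exponent further.

Our results concern powers of $n$ and leave smaller factors undetermined. They do not give a general law for distributions with frequent objects, for test sets of size $o(n)$, or for the transductive setting in which the test objects are shown in advance.
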